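# Under Symmetric Models, Every SPR-Optimal Tree Has Log Likelihood Within a Constant Factor of the Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chor and Tuller proved that maximum likelihood (ML) phylogeny is NP-hard by pruning parts of an optimal tree, regrafting them next to an observed sequence, and bounding the likelihood that is lost. We ask the converse question, for arbitrary data. If no such operation *gains* likelihood, how far from optimal can a tree be?

We show that the answer is a constant factor. Consider the Neyman two-state model, or any fully symmetric model such as Jukes–Cantor. Suppose that a binary tree cannot be improved by changing its edge lengths, nor by one subtree prune and regraft (SPR) move of unrestricted range followed by such a change. Then its negative log likelihood is at most $\kappa$ times the optimum. The constant $\kappa$ does not depend on the number of taxa, the sequence length, or the data. The value we obtain for it is very large.

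It suffices to test regraftings at observed sequences, together with changes of a bounded number of adjacent lengths. The same bound holds for maximum parsimony with any metric substitution costs. The proof cuts the tree into small pieces and shows that a costly piece exposes a shortcut in a coarse spanning tree of the taxa.

**Key words:** Maximum likelihood, maximum parsimony, subtree prune and regraft, local search, approximation ratio.

## 1 Background

Finding an ML tree [4] is NP-hard [3, 12], and its log likelihood is hard to approximate within some constant larger than one [12]. In practice one climbs from tree to tree until no move helps. Programs such as RAxML [13] and PhyML [7] rely on variants of the SPR move, which detaches a subtree and hangs it elsewhere.

Pruning and regrafting also drives the hardness proof of Chor and Tuller [3]. They repeatedly uproot a small forest from an ML tree and hang it at the observed all-zero sequence. For their special inputs, they show that the log likelihood changes little overall. This suggests running the argument backwards on general inputs: a tree that is far from optimal should contain a subtree that is better placed next to some observed sequence.

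We prove that this is so, once local adjustments of edge lengths are also allowed. Write $\mathrm{cost}=-\ln L$, and let $\gamma$ be the largest decrease in cost available from one such regrafting or adjustment (Definition 3.3). For every binary tree on $n$ taxa with finite cost, under a symmetric model,

$$\mathrm{cost}\le\kappa\,(\mathrm{OPT}+n\gamma).$$

Local optima have $\gamma=0$. Moreover, steepest ascent reaches cost $2\kappa\,\mathrm{OPT}$ at a geometric rate.

The guarantees for SPR search that we know of assume well-behaved data. Urheim, Ford and St. John [15] treat parsimony on compatible characters. Štefankovič and Vigoda [14] treat data generated by a tree with very short edges. We know of no published worst-case guarantee for SPR local optima on arbitrary data, under either criterion.

Two other lines of work are close to ours. Foroughmand-Araabi and Goliaei [5] give an approximation scheme for a fixed topology, and derive a ratio of $2\ln4+\varepsilon$ for the full problem from Steiner tree algorithms. Their constant is far better than ours, but it concerns one specially constructed tree, whereas ours concerns every local optimum.

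In the Steiner tree problem, stability under edge swaps yields a constant ratio (Imase and Waxman [9]; see also Gupta and Kumar [8]). A swap chooses both ends of the new edge freely. An SPR move cannot do this, because the pruned subtree keeps its root. Short connections that start deep inside that subtree are unavailable to it, and this is the difficulty we have to overcome.

Several of our tools are borrowed. Weighting edges by the posterior distribution of ancestral states is the idea behind structural EM [6], and is also used in [5]. Cutting a tree at periodic depths goes back to [1, 16], and Lemma 4.5 appears in [5]. The functions $t^\pm$ of Section 5.1 are modelled on McShane's extensions [11]. Charging non-flat places to a length that decreases from scale to scale is in the spirit of Jones [10], and of the analysis of greedy spanners in [2].

## 2 Overview of the Proof

The posterior distribution of the ancestral states defines a distance between any two vertices of the given tree. It also gives each edge a weight, and the total weight $W$ is at least the cost. We compare $W$ with the length $M$ of a minimum spanning tree of the taxa, which is at most $2\,\mathrm{OPT}$.

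If no regrafting helps, then each end of an edge is far from all taxa on the other side, and so are the neighbours of that end. This produces well-separated taxa at every scale of edge weights. Separation alone lets each scale contribute a multiple of $M$, so it does not bound the sum over scales.

To bound the sum, we cut the tree into *pieces* of bounded size and tie the boundary vertices of each piece to nearby taxa, its *anchors*. A piece is *heavy* if its weight greatly exceeds the length of these ties. Heavy pieces carry a fixed fraction of $W$, up to a term that we bound directly.

The main step, Theorem 5.2, shows that the anchors of a heavy piece cannot lie along a nearly straight, densely sampled line of taxa. We then sweep the scales from small to large, maintaining a tree that passes near all taxa. A heavy piece either lies near one of the few irregular points of this tree or reveals a way to shorten it. The tree starts with length $M$, so the total shortening is at most $M$.

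## 3 Model, Definitions and Notation

Let $S$ be a set of $n\ge3$ taxa, each carrying a binary sequence of length $k$. Larger alphabets are treated in Section 5.4.

**Definition 3.1** *(Likelihood and cost).* A *phylogenetic tree* $T$ is an unrooted tree with leaf set $S$ and internal vertices of degree three. Each edge $e$ has a *length* $p_e\in[0,\frac12]$. The likelihood is

$$L(S|T,\mathbf p)=\prod_{\chi}\ \sum_{Z}\ \prod_{e=\{u,v\}}p_e^{[Z_u\ne Z_v]}(1-p_e)^{[Z_u=Z_v]} .$$

Here $\chi$ ranges over the sites, and $Z$ ranges over the assignments of states to vertices that agree with site $\chi$ on $S$. Put $\mathrm{cost}(T,\mathbf p)=-\ln L(S|T,\mathbf p)\ge0$, and let $\mathrm{OPT}$ be the least cost.

As in [3], the factor $\frac12$ per site for the root state is omitted. Restoring it adds $k\ln 2$ to all costs, which only improves ratios.

The formula makes sense for any tree whose vertex set contains $S$. Its value is unchanged if we split a vertex by an edge of length zero. It is also unchanged if we suppress an unobserved vertex of degree two, replacing the lengths $p,p'$ by $p+p'-2pp'\le\frac12$.

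**Definition 3.2** *(SPR-optimality).* An *SPR move* deletes an edge $\{a,b\}$, suppresses $b$, and joins $a$ to a new vertex that subdivides an edge on the side of $b$. The pair $(T,\mathbf p)$ is *SPR-optimal* if neither $T$ nor any tree one SPR move away has smaller cost, with any edge lengths.

We need much less than SPR-optimality. Let $N$ be an integer, to be fixed later as an absolute constant.

**Definition 3.3** *(Steps).*

1. A *regrafting step* chooses an edge $\{a,b\}$, a taxon $z$ on the side of $b$, and a vertex $g$ that is either $a$ or a neighbour of $a$ other than $b$. It replaces $\{a,b\}$ by an edge $\{g,z\}$ of any length. All other lengths are kept.
2. A *tuning step* changes the lengths in a connected set of at most $N$ edges.

Let $\gamma=\gamma(T,\mathbf p)\ge0$ be the largest decrease in cost achieved by one step.

After splitting and suppressing vertices, a regrafting step yields $T$ or an SPR neighbour of $T$. Indeed, taking $g\neq a$ only slides the root of the pruned subtree to one end of the edge on which it sits. Thus an SPR-optimal tree has $\gamma=0$.

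## 4 Properties of Trees and Their Pieces

### 4.1 General Properties

A *completion* gives, for each site $\chi$, a probability distribution $\nu_\chi$ on the assignments $Z$ that agree with that site. For a set $A$ of vertices, $H(A)$ is the entropy of their states, summed over the sites. Conditional entropies are written in the same way. Let

$$f(u,v)=\sum_\chi\nu_\chi(Z_u\ne Z_v).$$

The *weight* of an edge $e=\{u,v\}$ is

$$w_e=-f(u,v)\ln p_e-(k-f(u,v))\ln(1-p_e).$$

Let $\psi(u,v)$ be the minimum of this expression over all lengths in $[0,\frac12]$. It is defined for every pair of vertices, adjacent or not. For taxa $x,y$ it depends only on the data, and we write $d(x,y)=\psi(x,y)$. This is the least cost of a tree consisting of the single edge $\{x,y\}$.

**Lemma 4.1** *For every tree with vertex set $V\supseteq S$ and every completion, $\mathrm{cost}\le\sum_e w_e-H(V)$. Equality holds when the cost is finite and each $\nu_\chi$ is the posterior distribution.*

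**Proof.** The right side minus the left side is the sum over sites of the relative entropy of $\nu_\chi$ with respect to the posterior. ■

From now on, fix a phylogenetic tree $(T,\mathbf p)$ of finite cost, and use its posterior completion. Put $W=\sum_e w_e$, so that $\mathrm{cost}(T,\mathbf p)\le W$. The *reduced weight* of $e=\{u,v\}$ is

$$c_e=w_e-\tfrac12\big(H(u|v)+H(v|u)\big).$$

For a subtree $P$, we write $w(P)$ and $c(P)$ for the sums over its edges.

**Lemma 4.2**

1. *$\psi$ is a pseudometric, and $H(u|v)\le\psi(u,v)$. On an edge $e=\{u,v\}$ we have $\psi(u,v)\le w_e$ and $0\le c_e\le w_e$.*
2. *If $P$ is the path between taxa $x$ and $y$, then $d(x,y)\le w(P)-H(P)=c(P)$.*

**Proof.** As a function of $f$, $\psi$ is a minimum of nondecreasing affine functions, and it vanishes at $0$. It is therefore nondecreasing and subadditive. Since $f$ is a pseudometric, so is $\psi$. Conditional entropy is at most the cross entropy with respect to any channel, which gives $H(u|v)\le\psi(u,v)$. The rest of part 1 follows from the definitions.

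The path $P$ is equivalent to a single edge, so its cost is at least $d(x,y)$. Lemma 4.1, applied to $P$ with the marginal completion, gives the inequality in part 2. At each site the posterior is a Markov chain along $P$ with deterministic ends. Hence $H(P)$ is the sum of the conditional entropies along $P$, in either direction. Averaging the two directions gives the equality. ■

Fix a minimum spanning tree of $(S,d)$, and let $M$ be its length.

**Lemma 4.3** $M\le2\,\mathrm{OPT}$.

**Proof.** Draw an optimal tree in the plane, and use its own posterior. The $n$ paths between cyclically consecutive leaves cover each edge twice and each internal vertex three times.

Order the vertices, and let $\eta_v$ be the entropy of $v$ given all earlier vertices. Then $\sum_v\eta_v=H(V)$, and $H(P)\ge\sum_{v\in P}\eta_v$ for every path $P$. Summing Lemma 4.2(2) over the $n$ paths gives $M\le2\sum_e w_e-3H(V)\le2\,\mathrm{OPT}$. ■

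Root $T$ at a taxon $o$, and let $v_0$ be its neighbour. For $v\ne o$, let $\ell_v$ be the weight of the edge above $v$, and let $S_v$ be the set of taxa below $v$. "Below" includes equality.

**Lemma 4.4** *Let $v\ne o$, and let $z$ be a taxon. Then $\ell_v\le\psi(g,z)+\gamma$ in each of the following cases.*

- *(down) $z\notin S_v$, and $g$ is $v$ or a child of $v$.*
- *(up) $z\in S_v$, and $g$ is the parent, sibling or grandparent of $v$.*

**Proof.** Replacing the edge above $v$ by $\{g,z\}$ is a regrafting step. Keep the completion and give the new edge its best length. By Lemma 4.1, the new cost is at most $\mathrm{cost}(T,\mathbf p)-\ell_v+\psi(g,z)$. ■

### 4.2 Properties of Pieces

For $v\neq o$, let $h(v)$ be the least weight of a descending path from $v$ to a taxon. Choose these *anchor paths* consistently, so that the path of an internal vertex continues as the path of one of its children. The last vertex $x(v)$ of the path is the *anchor* of $v$. Lemma 4.2 gives

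$$H(v)\le\psi(v,x(v))\le h(v). \tag{1}$$

A *piece* $K$ is a subtree of $T-o$ with more than one vertex, in which each vertex has either both or none of its children. Its highest vertex is the *top*. The vertices with no children in $K$ are its *ends*. The others, including the top, are *inner*, and they form the set $K^\circ$.

**Lemma 4.5** *For every piece, $\sum_{v\in K^\circ}h(v)\le w(K)+\sum_{\text{ends }i}h(i)$. In particular, the sum of $h$ over all internal vertices of $T$ is at most $W$.*

**Proof.** If $u$ has children $v_1,v_2$, then $2h(u)\le\ell_{v_1}+h(v_1)+\ell_{v_2}+h(v_2)$. Sum this over $K^\circ$. For the second claim take $K=T-o$. ■

All further pieces have at most $N$ vertices. Define

$$a(K)=h(\mathrm{top})+\sum_{\text{ends }i}h(i)+N\gamma,\qquad 
\rho_K=\frac1N\Big(\frac{w(K)}2-2\sum_{\text{ends }i}h(i)-N\gamma\Big).$$

**Lemma 4.6** *Every piece $K$ has a non-top vertex $v_K$, and an end below $v_K$ with anchor $x_K$, such that*

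$$\ell_{v_K}\ge\rho_K\qquad\text{and}\qquad d(x_K,z)\ge\rho_K\ \text{ for all taxa }z\notin S_{v_K}.$$

*In particular, $\rho_K\le M$.*

**Proof.** We may assume $\rho_K>0$. For a non-top vertex $v$, let $g(v)=v$ if $v$ is an end. Otherwise let $g(v)$ be a child of $v$ with the smaller value of $h$. By (down) and (1),

$$d(x(g(v)),z)\ge\ell_v-h(g(v))-\gamma\qquad\text{for all }z\notin S_v .$$

The minimum over two children is at most their average. Together with Lemma 4.5, this gives

$$\sum_{v\ne\mathrm{top}}h(g(v))\le\sum_{\text{ends}}h+\frac12\sum_{v\ne\mathrm{top}}h(v)\le\frac{w(K)}2+2\sum_{\text{ends}}h .$$

The numbers $\ell_v-h(g(v))-\gamma$ therefore sum to at least $N\rho_K$, and one of them is at least $\rho_K$. Take that $v$ as $v_K$, and put $x_K=x(g(v))$. Finally, $\rho_K\le d(x_K,o)\le M$. ■

## 5 The Approximation Guarantee

### 5.1 Flat Pieces Have Small Weight

**Definition 5.1** A piece $K$ is *$\sigma$-flat* if there are a map $y:\mathbb R\to S$ and real numbers $t_i$, one for each end $i$, such that:

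- (F1) $d(y(t),y(t'))\le|t-t'|+\sigma$ for all $t,t'$;
- (F2) $d(x(i),y(t_i))\le\sigma$ for all ends $i$;
- (F3) $|t_i-t_j|\le d(x(i),x(j))+\sigma$ for all ends $i,j$.

**Theorem 5.2** *There is an absolute constant $C\ge4$, independent of $N$, such that every $\sigma$-flat piece satisfies $w(K)\le C\,(a(K)+N\sigma)$.*

**Proof.** Put $E=a(K)+N\sigma$ and $\varepsilon=2\sigma+\gamma$, so that $N\varepsilon\le2E$. In this proof $O(\cdot)$ hides only absolute constants, and all vertices belong to $K$ unless stated otherwise.

For an end $i$ below $v$, let $D(v,i)$ be the weight of the path from $v$ to $i$, plus $h(i)+\varepsilon$. Then $D(v,i)\ge h(v)+\varepsilon$, with equality for the end on the anchor path of $v$. Define

$$G_v(t)=\min_{i\text{ below }v}\big(D(v,i)+|t-t_i|\big).$$

By (F1), (F2) and the triangle inequality,

$$\psi(v,y(t))+\gamma\le G_v(t). \tag{2}$$

Thus, whenever $v$, $g$ and $z=y(t)$ are related as in Lemma 4.4,

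$$\ell_v\le G_g(t). \tag{3}$$

**Part 1: projecting onto the line.** For $\omega\in\{w,c\}$, define $D_\omega$ like $D$, but with $\omega$ on the edges of $K$. Put

$$t^+_\omega(v)=\min_i\big(t_i+D_\omega(v,i)\big),\qquad t^-_\omega(v)=\max_i\big(t_i-D_\omega(v,i)\big),\qquad \xi_\omega=t^+_\omega-t^-_\omega,$$

where $i$ ranges over the ends below $v$. By (F3) and Lemma 4.2, $t_j-t_i\le D_\omega(v,i)+D_\omega(v,j)$ for any two such ends. Hence $\xi_\omega\ge0$. At an end, $\xi_\omega(i)=2(h(i)+\varepsilon)$. We will show that

$$\sum_{v\in K}\xi_w(v)=O(E). \tag{4}$$

Fix $\omega$, and let $\mu=\frac12(t^+_\omega+t^-_\omega)$. Then $\mu(i)=t_i$ at each end. If $u$ is the parent of $v$, then

$$t^+_\omega(u)-t^+_\omega(v)\le\omega_{uv}\qquad\text{and}\qquad t^-_\omega(u)-t^-_\omega(v)\ge-\omega_{uv}.$$

Since $\mu=t^+_\omega-\frac12\xi_\omega=t^-_\omega+\frac12\xi_\omega$, these give

$$|\mu(u)-\mu(v)|\le\omega_{uv}-\tfrac12\big(\xi_\omega(u)-\xi_\omega(v)\big).$$

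Each inner vertex is a parent twice and a child at most once. Summing over the edges of $K$ therefore yields

$$\sum_{\{u,v\}}|\mu(u)-\mu(v)|\le\omega(K)-\frac12\sum_{v\in K^\circ}\xi_\omega(v)+O(E). \tag{5}$$

Now form a new completion of $T$. Give each inner vertex $v$ the sequence of $y(\mu(v))$ with probability one, and keep the joint distribution of all other vertices of $T$. The entropy drops by at most $H(K^\circ)$. Choose the best length for each edge of $K$ and for the edge of $T$ above the top. This is a tuning step, and the weights change as follows.

- An edge from $u$ to an inner child $v$ gets weight at most $|\mu(u)-\mu(v)|+\sigma$, by (F1).
- An edge from $u$ to an end $v$ gets weight at most $|\mu(u)-\mu(v)|+h(v)+\varepsilon$, by (2).
- The weight above the top grows by at most $\psi(\mathrm{top},y(\mu(\mathrm{top})))$. Let $i$ be the end on the anchor path of the top. Then $|\mu(\mathrm{top})-t_i|\le D(\mathrm{top},i)$, so by (2) the growth is at most $2(h(\mathrm{top})+\varepsilon)$.

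The step gains at most $\gamma\le E$. Lemma 4.1 and (5) therefore give

$$w(K)+\frac12\sum_{v\in K^\circ}\xi_\omega(v)\le\omega(K)+H(K^\circ)+O(E). \tag{6}$$

To remove the entropy term, use $H(u|v)=H(v|u)+H(u)-H(v)$, with $u$ the parent of $v$. The chain rule gives $\sum H(v|u)\ge H(K^\circ)-H(\mathrm{top})$. Applying (1) at the top and the ends,

$$w(K)-c(K)=\sum_{\{u,v\}}\Big(H(v|u)+\frac{H(u)-H(v)}2\Big)\ge H(K^\circ)+\frac12\sum_{v\in K^\circ}H(v)-O(E).$$

Comparing this with (6) for $\omega=c$ shows that $\sum_{v\in K^\circ}H(v)=O(E)$. Hence $H(K^\circ)=O(E)$, and (6) for $\omega=w$ gives (4). From now on $\omega=w$, and we drop the subscript.

**Part 2: intervals that barely overlap.** Call $t$ an *exit* of $v$ if it lies in the closure of $\{t':y(t')\notin S_v\}$, or if $|t-t_i|\ge w(K)$ for all ends $i$. The exits form a closed set, unbounded in both directions. By (3) and continuity, if $v$ is not the top and $t$ is an exit of $v$, then

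$$\ell_v\le G_g(t)\qquad\text{for }g=v\text{ and for each child }g\text{ of }v\text{ in }K. \tag{7}$$

Define intervals $I(v)=[A_v,B_v]$ from the bottom up. The *seed* of an end $i$ is $\{t_i\}$. The seed of an inner vertex is the convex hull of the intervals of its two children. Let $I(v)$ be the smallest interval that contains the seed and has exits of $v$ as both endpoints. Let $\mathrm{new}(v)$ be the length added to the seed.

Apart from endpoints, the added points are mapped by $y$ into $S_v$. So the parts added for incomparable vertices are disjoint. The part added for a vertex lies in the seeds of all its proper ancestors. Consequently $\sum_v\mathrm{new}(v)\le|I(\mathrm{top})|$.

For an inner vertex $u$ with children $v_1,v_2$, let $\mathrm{gap}(u)$ be the distance between $I(v_1)$ and $I(v_2)$, and let $\mathrm{ov}(u)$ be the length of their intersection. Then

$$|I(u)|=|I(v_1)|+|I(v_2)|+\mathrm{gap}(u)-\mathrm{ov}(u)+\mathrm{new}(u).$$

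Summing over $K^\circ$ gives

$$\sum_u\mathrm{ov}(u)\le\sum_u\mathrm{gap}(u). \tag{8}$$

The interval $I(v)$ contains $t_i$ for every end $i$ below $v$. Hence

$$\alpha(v):=G_v(A_v)=t^+(v)-A_v,\qquad \beta(v):=G_v(B_v)=B_v-t^-(v).$$

Both numbers are at least $h(v)$. If $v$ is not the top, both are also at least $\ell_v$, by (7). Put

$$\delta(u)=\mathrm{ov}(u)+\xi(v_1)+\xi(v_2).$$

There are two kinds of inner vertices.

*Nested:* one interval contains the other, say $I(v_1)\subseteq I(v_2)$. We call $v_1$ the small child and $v_2$ the large child, breaking a tie arbitrarily. Then $\mathrm{gap}(u)=0$, and

$$h(u)\le\ell_{v_1}+h(v_1)\le\alpha(v_1)+\beta(v_1)=|I(v_1)|+\xi(v_1)\le\delta(u). \tag{9}$$

*Staggered:* say $A_{v_1}<A_{v_2}$ and $B_{v_1}<B_{v_2}$. Then $B_{v_1}-A_{v_2}=\mathrm{ov}(u)-\mathrm{gap}(u)$, and

$$0\le\xi(u)\le\big(t^+(v_1)+\ell_{v_1}\big)-\big(t^-(v_2)-\ell_{v_2}\big).$$

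Substitute $t^+(v_1)=B_{v_1}-\beta(v_1)+\xi(v_1)$ and $t^-(v_2)=A_{v_2}+\alpha(v_2)-\xi(v_2)$. We obtain

$$\mathrm{gap}(u)+\big(\beta(v_1)-\ell_{v_1}\big)+\big(\alpha(v_2)-\ell_{v_2}\big)\le\delta(u), \tag{10}$$

and all three terms on the left are nonnegative.

A positive gap forces $\mathrm{ov}(u)=0$, so in every case $\mathrm{gap}(u)\le\xi(v_1)+\xi(v_2)$. By (4) and (8),

$$\sum_{u\in K^\circ}\delta(u)=O(E). \tag{11}$$

**Part 3: the vertices are near taxa.** We claim that

$$\sum_{v\in K}h(v)=O(E). \tag{12}$$

The top and the ends contribute at most $E$. Let $v$ be any other vertex, with parent $u$.

If $v$ is nested, or is the small child of a nested parent, then (9) gives $h(v)\le\delta(v)$ or $h(v)\le\delta(u)$.

Suppose that $v$ and $u$ are both staggered. By (10) at $u$, an endpoint $t$ of $I(v)$ satisfies $G_v(t)\le\ell_v+\delta(u)$. For some child $g$ of $v$ we have $G_v(t)=\ell_g+G_g(t)$, and this is at least $\ell_g+\ell_v$ by (7). So $\ell_g\le\delta(u)$. By (10) at $v$, $h(g)\le\ell_g+\delta(v)$. Therefore $h(v)\le2\delta(u)+\delta(v)$.

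In the remaining case, $v$ is staggered and is the large child of a nested parent. Call such a vertex *exceptional*. By (11), the sum of $h$ over the non-exceptional vertices is $O(E)$.

Let $v$ be exceptional. Its children $g_1,g_2$ are not exceptional, because $v$ is staggered. Put $g_3=u$, and let $\ell_j$ be the weight of the edge $\{v,g_j\}$. Let $S^j$ be the set of taxa on the side of $g_j$ of that edge. Put

$$b=\max\{h(g_1),h(g_2),\delta(u)\}+\varepsilon .$$

For each $j$ there is an end $i_j$ with $D(g_j,i_j)\le b$. For $j=3$ we choose it below the sibling of $v$, using (9). Write $\tau_j=t_{i_j}$, so that $G_{g_j}(t)\le b+|t-\tau_j|$.

Let $j\ne j'$. By (3), we have $\ell_j\le G_{g_j}(t)$ if $y(t)\notin S^j$, and $\ell_j\le G_{g_{j'}}(t)$ if $y(t)\in S^j$. So points at distance less than $\ell_j-b$ from $\tau_j$ are mapped into $S^j$. Points at distance less than $\ell_j-b$ from $\tau_{j'}$ are mapped outside it. This gives the first inequality below, and (F3) gives the second:

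$$2\max\{\ell_j,\ell_{j'}\}-2b\le|\tau_j-\tau_{j'}|\le\ell_j+\ell_{j'}+2b .$$

It follows that $|\ell_j-\ell_{j'}|\le4b$. Renumber so that $\tau_1\le\tau_2\le\tau_3$. Then

$$(\ell_1+\ell_2-2b)+(\ell_2+\ell_3-2b)\le\tau_3-\tau_1\le\ell_1+\ell_3+2b,$$

so $\ell_2\le3b$. All three weights are thus at most $7b$, and $h(v)\le8b$. Summing over the exceptional vertices proves (12).

**Part 4: the edges are short.** Let $u$ be the parent of $v$, and put $b=\max\{h(u),h(v)\}+\varepsilon$. Let $i$ and $j$ be the ends on the anchor paths of $v$ and $u$. By (3), points at distance less than $\ell_v-b$ from $t_i$ are mapped into $S_v$. Points at distance less than $\ell_v-b$ from $t_j$ are mapped outside it. With (F3), we get

$$2(\ell_v-b)\le|t_i-t_j|\le\ell_v+2b .$$

So $\ell_v\le4b$. Summing over $v$ and using (12) gives $w(K)=O(E)$. ■

### 5.2 From Heavy Pieces to Shortcuts

We now fix the constants:

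$$q=\lceil16C\rceil,\qquad N=2^{q+1},\qquad \theta=\frac1{100\,CN}.$$

Measure depth from $v_0$. By Lemma 4.5, there is $j\in\{1,\dots,q\}$ for which the internal vertices at depths $j,j+q,j+2q,\dots$ have total $h$-value at most $W/q$. Cut $T-o$ at these vertices. This partitions its edges into at most $n$ pieces, each with fewer than $N$ vertices. Let $K_0$ be the piece whose top is $v_0$. Each cut vertex is a top once and an end once, so

$$\sum_{K\ne K_0}a(K)\le\frac{2W}q+nN\gamma,\qquad \sum_{\text{ends }i\text{ of }K_0}h(i)\le\frac Wq. \tag{13}$$

A piece $K\ne K_0$ is *heavy* if $w(K)>2C\,a(K)$. For $\lambda$ an integer power of two, let $\mathcal K_\lambda$ be the set of heavy pieces with $\lambda/2<w(K)\le\lambda$. At scale $\lambda$, write

$$s=\theta\lambda,\qquad\rho=\frac{\lambda}{8N},$$

and note that $12s\le\rho$. Every $K\in\mathcal K_\lambda$ has the following three properties.

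- $\rho_K>w(K)/(4N)>\rho$, because $a(K)<w(K)/8$.
- The anchors of its ends are within distance $w(K)+a(K)\le2\lambda$ of each other.
- It is not $7s$-flat. Otherwise Theorem 5.2 would give $w(K)<w(K)/2+0.07\lambda<w(K)$.

**Lemma 5.3** *A set of taxa of diameter at most $\rho$ contains $x_K$ for at most $16N+1$ pieces $K\in\mathcal K_\lambda$.*

**Proof.** By Lemma 4.6, the set is contained in $S_{v_K}$ for each such $K$. The vertices $v_K$ are distinct, so they form a chain of ancestors.

Choose $K$ with $v_K$ highest. The path from $v_K$ to $x_K$ has weight at most $2\lambda$. For every other such piece $K'$, it contains the edge above $v_{K'}$, whose weight exceeds $\rho$. So there are at most $2\lambda/\rho=16N$ other pieces. ■

Let $m_\lambda$ be the number of edges of the minimum spanning tree that are longer than $s$. The next lemma concerns trees $\Gamma$ whose vertices are some of the taxa and whose edges have length $d$. We write $|\Gamma|$ for total length and $d_\Gamma\ge d$ for path distance.

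**Lemma 5.4** *Suppose that every taxon is within distance $s$ of a vertex of $\Gamma$, and that every edge of $\Gamma$ longer than $s$ belongs to the minimum spanning tree. Then there is a tree $\Gamma'$ with $|\Gamma'|\le|\Gamma|$ such that:*

1. *every taxon is within distance $21\lambda$ of a vertex of $\Gamma'$;*
2. *every edge of $\Gamma'$ that is not in $\Gamma$ has length at most $3\lambda$;*
3. *$\lambda\,|\mathcal K_\lambda|\le C'\big(|\Gamma|-|\Gamma'|+\lambda(m_\lambda+1)\big)$, for an absolute constant $C'$.*

**Proof.** *Trimming.* Call an edge *long* if it is longer than $s$. Root $\Gamma$ anywhere. Keep the root, the lower endpoints of long edges, and all vertices with a descendant at path distance at least $s$. The kept vertices are closed under taking ancestors, so they form a tree $\Gamma_1$. Let $\Delta_1=|\Gamma|-|\Gamma_1|$.

Every deleted vertex is within $2s$ of a kept one. So every taxon $x$ has a vertex $\pi(x)$ of $\Gamma_1$ within distance $3s$.

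A childless vertex of $\Gamma_1$ other than the root either ends a long edge or has lost a path of length at least $s$ below it. Hence $\Gamma_1$ has at most $1+m_\lambda+\Delta_1/s$ leaves.

Call a vertex of $\Gamma_1$ *special* if its degree is not two or it meets a long edge. Let $J$ be the number of special vertices plus the sum of their degrees. The bound on the leaves gives

$$J=O(1+m_\lambda+\Delta_1/s).$$

*Counting.* For $K\in\mathcal K_\lambda$, put $y_K=\pi(x_K)$. There is a constant $Q$ such that any path in $\Gamma_1$ of length at most $40\lambda$ contains $y_K$ for at most $Q$ pieces. To see this, split its vertices into at most $80\lambda/\rho+1$ groups of diameter at most $\rho/2$. The taxa $x_K$ belonging to one group have diameter at most $\rho/2+6s\le\rho$, so Lemma 5.3 applies.

Discard the pieces for which $y_K$ is within path distance $10\lambda$ of a special vertex. These vertices $y_K$ lie on at most $J$ paths of length at most $10\lambda$. So at most $QJ$ pieces are discarded.

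For a remaining piece, the vertices within path distance $10\lambda$ of $y_K$ form a path $P_K$. Its vertices have degree two and meet no long edge. It extends at least $9\lambda$ in both directions from $y_K$.

*Finding shortcuts.* We claim that each remaining piece has a *shortcut*. This is a pair of vertices $z,z'$ of $\Gamma_1$ with $d(z,z')\le3\lambda$, of one of two types:

- *(far)* $z=y_K$ and $z'\notin P_K$;
- *(near)* $z,z'\in P_K$ and $d_{\Gamma_1}(z,z')\ge d(z,z')+s$.

The vertices $\pi(x(i))$, for the ends $i$ of $K$, include $y_K$. They are within distance $2\lambda+6s\le3\lambda$ of each other. Suppose that no pair of them is a shortcut. Then they all lie on $P_K$.

Parametrize $P_K$ by arc length, and let $t_i$ be the position of $\pi(x(i))$. Let $y(t)$ be a vertex of $P_K$ whose position is nearest to $t$. Then (F1) holds with error $s$, and (F2) holds with error $3s$. Since there is no near shortcut, (F3) holds with error $7s$. So $K$ is $7s$-flat, a contradiction.

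*Choosing compatible shortcuts.* If $P_K$ meets $P_{K'}$, then $y_{K'}$ lies on a path of length at most $40\lambda$ determined by $K$. A greedy choice thus retains at least a $1/Q$ fraction of the remaining pieces, with pairwise disjoint paths.

Among these, draw an arc from $K$ to $K'$ if the shortcut of $K$ is far and its endpoint $z'$ lies on $P_{K'}$. This graph has out-degree at most one, so it is 3-colourable. Keep a largest colour class.

*Taking the shortcuts.* Process the chosen pieces one at a time.

- For a near shortcut, replace the part of $P_K$ between $z$ and $z'$ by the edge $\{z,z'\}$. This saves at least $s$.
- For a far shortcut, the path from $z$ to $z'$ in the current tree runs along $P_K$ to one of its ends. Delete the edges and interior vertices of this initial part, and add $\{z,z'\}$. This saves at least $9\lambda-3\lambda\ge s$.

An operation deletes only edges and interior vertices of its own path. It attaches its new edge to no other chosen path. Hence the other paths and their shortcuts stay intact, and the graph remains a tree. Call the result $\Gamma'$.

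Each deleted vertex is within $20\lambda$ of a surviving endpoint $z$, which proves part 1. Part 2 is clear. With $\Delta_2=|\Gamma_1|-|\Gamma'|$, we have

$$|\mathcal K_\lambda|\le QJ+3Q\,\Delta_2/s ,$$

which proves part 3. ■

**Theorem 5.5** *The heavy pieces have total weight at most $C''M$, for an absolute constant $C''$.*

**Proof.** Fix an integer $R$ with $2^R\theta\ge21$. Divide the scales $\lambda$ with $\mathcal K_\lambda\ne\emptyset$ into $R$ classes, according to $\log_2\lambda$ modulo $R$.

Within one class, start from the minimum spanning tree and apply Lemma 5.4 at each scale in increasing order. Parts 1 and 2 of the lemma, with the choice of $R$, supply its hypotheses at the next scale. The decreases in length within the class sum to at most $M$.

An edge of length $l$ is counted in $m_\lambda$ only if $\lambda<l/\theta$. Therefore $\sum_\lambda\lambda\,m_\lambda\le2M/\theta$. If $K\in\mathcal K_\lambda$, then $\lambda/(8N)<\rho_K\le M$, so the scales themselves sum to at most $16NM$. Altogether,

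$$\sum_\lambda\lambda\,|\mathcal K_\lambda|\le C'\,(R+2/\theta+16N)\,M. \qquad ■$$

### 5.3 The Main Theorem

**Theorem 5.6** *There are absolute constants $N$ and $\kappa$ such that, in the two-state model, every phylogenetic tree of finite cost on $n\geq 3$ taxa satisfies*

$$\mathrm{cost}(T,\mathbf p)\le\kappa\,\big(\mathrm{OPT}+n\,\gamma(T,\mathbf p)\big).$$

*In particular, every SPR-optimal tree has cost at most $\kappa\,\mathrm{OPT}$.*

**Proof.** We split $W$ into four parts.

- By (up) with $g=o$, we have $\ell_{v_0}\le M+\gamma$.
- Since $\rho_{K_0}\le M$, (13) gives $w(K_0)\le2NM+4W/q+2N\gamma$.
- By (13), the other pieces that are not heavy have total weight at most $2C(2W/q+nN\gamma)$.
- By Theorem 5.5, the heavy pieces have total weight at most $C''M$.

The coefficient of $W$ in these bounds is $(4+4C)/q<\frac12$. Hence $W=O(M+n\gamma)$. Now use $\mathrm{cost}\le W$ and Lemma 4.3. An SPR-optimal tree has finite cost and $\gamma=0$, which gives the last statement. ■

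**Corollary 1** *Suppose $\mathrm{OPT}>0$. Start from any tree of finite cost $F$, and repeatedly take a best step, or a best SPR move with optimized lengths. After $O(n\log(2F/\mathrm{OPT}))$ iterations, the cost is at most $2\kappa\,\mathrm{OPT}$.*

**Proof.** While the cost exceeds $2\kappa\,\mathrm{OPT}$, Theorem 5.6 gives $\gamma\ge\mathrm{cost}/(2\kappa n)$. So each iteration multiplies the cost by at most $1-1/(2\kappa n)$. Here the SPR search is allowed to keep the topology. ■

### 5.4 Other Models and Criteria

In the *fully symmetric model* on $r\ge2$ states, an edge has length $p\in[0,1-1/r]$. It keeps the state with probability $1-p$, and changes it to each other state with probability $p/(r-1)$. The case $r=4$ is the Jukes–Cantor model.

**Corollary 2** *Theorem 5.6 and Corollary 1 hold in every fully symmetric model, with constants independent of $r$.*

**Proof.** Use the weight $w_e=-f\ln\frac{p_e}{r-1}-(k-f)\ln(1-p_e)$. It is affine and nondecreasing in $f$, and its minimum over lengths vanishes at $f=0$. It is still a cross entropy, and the transition matrices are symmetric and closed under products. These are the only properties of the model used above. ■

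Next, let the taxa be points of a metric space. The *parsimony score* of a binary topology is the least total edge length over all placements of its internal vertices in the space. We assume that this minimum is attained, as it is for sequences over a finite alphabet with metric substitution costs.

**Corollary 3** *If no SPR move lowers the parsimony score of a binary tree, then that score is at most $\kappa$ times the optimum.*

**Proof.** Use an optimal placement in place of the posterior. Let $\psi$, $w$ and $c$ all be given by the metric, and set all entropies to zero. Lemma 4.1 then says that any placement bounds the score from above, with equality for an optimal one. Lemmas 4.2 and 4.3 follow from the triangle inequality.

Lemma 4.4 holds with $\gamma=0$. The relabelling in Part 1 of Theorem 5.2 gains nothing, because the placement is optimal. The rest of the proof is unchanged. ■

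## 6 Concluding Remarks and Further Research

Under symmetric models, SPR search may stop at a suboptimal tree, but the factor it loses in log likelihood is bounded, whatever the data. The proof uses only regraftings at observed sequences and bounded adjustments of edge lengths.

The result is qualitative. Our $\kappa$ is exponential in the constant $C$ of Theorem 5.2, and it gives no useful numerical bound for real data sets. Determining the best constant is the main open question.

The hypotheses suggest three further questions. Our regrafting steps may travel any distance, while implementations usually limit their radius, and we prove nothing for such limited searches. Our tuning steps change $N$ lengths at once, and we do not know whether tuning one edge at a time suffices. Finally, symmetry of the model is what turns posterior disagreement into a metric. It would be interesting to know which other reversible models admit a similar theorem.

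## References

[1] A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM J. Comput.*, 26:857–869, 1997.

[2] G. Borradaile, H. Le, and C. Wulff-Nilsen. Greedy spanners are optimal in doubling metrics. *Proc. SODA*, 2019.

[3] B. Chor and T. Tuller. Finding the maximum likelihood tree is hard. Manuscript, 2005. Journal version in *J. ACM*, 53:722–744, 2006.

[4] J. Felsenstein. Evolutionary trees from DNA sequences: A maximum likelihood approach. *J. Mol. Evol.*, 17:368–376, 1981.

[5] M.-H. Foroughmand-Araabi and S. Goliaei. Small maximum likelihood on fixed Cavender–Farris–Neyman trees: An approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784, 2026.

[6] N. Friedman, M. Ninio, I. Pe'er, and T. Pupko. A structural EM algorithm for phylogenetic inference. *J. Comput. Biol.*, 9:331–353, 2002.

[7] S. Guindon, J.-F. Dufayard, V. Lefort, M. Anisimova, W. Hordijk, and O. Gascuel. New algorithms and methods to estimate maximum-likelihood phylogenies: Assessing the performance of PhyML 3.0. *Syst. Biol.*, 59:307–321, 2010.

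[8] A. Gupta and A. Kumar. Online Steiner tree with deletions. *Proc. SODA*, 2014. arXiv:1312.7296.

[9] M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 4:369–384, 1991.

[10] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102:1–15, 1990.

[11] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

[12] S. Roch. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 3:92–94, 2006.

[13] A. Stamatakis. RAxML version 8: A tool for phylogenetic analysis and post-analysis of large phylogenies. *Bioinformatics*, 30:1312–1313, 2014.

[14] D. Štefankovič and E. Vigoda. Fast convergence of MCMC algorithms for phylogenetic reconstruction with homogeneous data on closely related species. arXiv:1003.5964, 2010.

[15] E. Urheim, E. Ford, and K. St. John. Characterizing local optima for maximum parsimony. *Bull. Math. Biol.*, 78:1058–1075, 2016.

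[16] L. Wang, T. Jiang, and E. L. Lawler. Approximation algorithms for tree alignment with a given phylogeny. *Algorithmica*, 16:302–315, 1996.
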